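\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{How Far Can Locality Be Weakened\\ in Collective Argumentation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An affirmative collective argumentation theory has a p-stable pair if it is local, but may have none otherwise. It is determined here which weakenings of locality by one-premise structural rules still guarantee such a pair in all affirmative theories, finite or infinite. Exactly two of them are weakest. One is a single rule, while the other is not finitely axiomatizable by such rules. A second classification is given for the existence of a least p-stable pair; it remains valid when only finite theories are considered.
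\end{abstract}

\section*{Introduction}

Bochman's collective argumentation \cite{Bo02,Bo03} extends Dung's theory \cite{Dung95} by letting sets of arguments attack sets of arguments. The place of complete extensions is taken in it by \emph{p-stable pairs}, which represent the p-stable models of disjunctive logic programs. It is shown in \cite{Bo02} that the two notions correspond for theories that are affirmative and local. Every such theory therefore has a p-stable pair, and even a least one. Without locality there may be no p-stable pair at all, as can be seen from an example of Przymusinski \cite{Prz91}.

In this paper we ask how much of locality these existence results need. Locality is a structural rule: it has one attack as a premise and a disjunction of attacks as a conclusion. Semi-locality, Importation and Exportation from \cite{Bo02} have the same form. We consider \emph{all} sets of rules of this form that follow from locality for affirmative theories. Our main result is that such a set guarantees a p-stable pair in every affirmative theory if and only if it entails one of two explicit, incomparable conditions, called \emph{weak locality} and \emph{guardedness}. In every other case we construct a countable counterexample. The existence result can thus be improved in two directions, and the two improvements have no common generalization of this kind. If only finite theories are admitted, we obtain the same classification for attacks on at most two arguments, but not in general.

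The closest earlier existence results, those of \cite{Dung95,Bo02,NP07}, concern local attacks. More recent work on attacks against sets meets failures of Dung's basic theorems and responds by defining new semantics \cite{DDKRUW23,DDKRUW24}. We keep the semantics fixed and vary the attack relation instead. Existence of models under arbitrary additions of facts has been studied for answer sets as super-coherence \cite{AFW14}, and the general form of our classification is modeled on Schaefer's \cite{Sch78}. We know of no earlier classification of this kind for partial stable semantics.

Sections 1 and 2 supply the background and define structural rules. Sections 3 and 4 prove the two existence theorems, and Section 5 shows that there are no others. Section 6 treats least p-stable pairs.

\section{Collective Argumentation}

The notions in this section are taken from \cite{Bo02}.

\begin{defn}
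A \emph{collective argumentation theory} consists of a set $\C{A}$ of arguments and a relation $\ha$ between finite subsets of $\C{A}$ that is preserved when either side is enlarged.
\end{defn}

For arbitrary sets, $\Gamma\ha\Delta$ means that some finite part of $\Gamma$ attacks some finite part of $\Delta$ (\emph{compactness}). Commas denote unions, and an argument stands for its singleton. A set is \emph{conflict-free} if it does not attack itself. An argument $\alpha$ is \emph{unattacked} if $\C{A}\nha\alpha$.

A theory is \emph{affirmative} if nothing attacks $\emptyset$. This is so for theories of disjunctive programs without constraints. \textbf{All theories below are assumed to be affirmative.} Such a theory is \emph{normal} if it satisfies
\begin{flushleft}
(\textbf{Locality})\qquad If $\Gamma\ha\Delta,\Phi$, then $\Gamma\ha\Delta$ or $\Gamma\ha\Phi$.
\end{flushleft}
In particular, any set of \emph{arrows} $\alpha\to\beta$ between arguments determines a normal theory, in which $\Gamma\ha\Delta$ iff some arrow leads from $\Gamma$ to $\Delta$.

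\begin{defn}
A pair $(X,Y)$ of sets of arguments is \emph{p-stable} if $X\subseteq Y$, $Y$ is a maximal set not attacked by $X$, and $X$ is a maximal set not attacked by $Y$. It is the \emph{least} p-stable pair if $X\subseteq X'$ and $Y'\subseteq Y$ for every p-stable pair $(X',Y')$.
\end{defn}

By monotonicity, maximality can be tested on single arguments: $X\ha Y,\alpha$ should hold for all $\alpha\notin Y$, and $Y\ha X,\alpha$ for all $\alpha\notin X$.

\begin{exam}
Przymusinski's example \cite{Prz91} corresponds to the theory generated by $a\to b\to c\to a$ and $\emptyset\ha a,b,c$. If $(X,Y)$ were p-stable, $Y$ would omit some argument, say $a$. This gives in turn $b\in X$, $c\notin Y$ and $a\in X$, contrary to $X\subseteq Y$.
\end{exam}

\section{Structural Rules}

We now specify what will count as a weakening of locality.

\begin{defn}
A \emph{structural rule} is a condition
\[\text{if }S_0\ha T_0,\text{ then }S_1\ha T_1\text{ or }\dots\text{ or }S_m\ha T_m,\]
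where $m\ge0$ and each $S_i,T_i$ is a finite, possibly empty, union of variables ranging over finite sets of arguments. A \emph{weakening of locality} is any set of structural rules that hold in all normal theories.
\end{defn}

By compactness and monotonicity, a theory that satisfies a rule satisfies it also for infinite values of the variables.

We will use only two properties of such rules. The \emph{union} of a family of theories on the same arguments is obtained by joining their attack relations. Further, let $\sigma$ assign a finite set of arguments of a given theory to every element of a set $\C{B}$, and put $\sigma(\Gamma)=\bigcup_{\beta\in\Gamma}\sigma(\beta)$. The corresponding \emph{instance} of the given theory is the theory on $\C{B}$ in which $\Gamma$ attacks $\Delta$ iff $\sigma(\Gamma)\ha\sigma(\Delta)$. Restricting a theory to some of its arguments is a special case.

\begin{defn}
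A class of theories is \emph{modular} if it contains all normal theories and is closed under arbitrary unions and under instances.
\end{defn}

\begin{lem}\label{modular}
The theories satisfying a weakening of locality form a modular class.
\end{lem}

\begin{proof}
If the premise of a rule holds in a union, it holds in some member of the family. One of the alternatives then holds in that member, and hence in the union. Instances preserve rules because $\sigma$ commutes with unions. Both operations preserve affirmativity.
\end{proof}

Each of our counterexamples will be the union of a set of arrows and a family of instances, called its \emph{components}. Arguments not mentioned in the description of a component are mapped to $\emptyset$. The next lemma will be used throughout without further reference.

\begin{lem}
Let $(X,Y)$ be p-stable in such a union. If $\alpha\notin X$, then either an arrow leads from $Y$ to $\alpha$, or $\sigma(Y)\ha\sigma(X),\sigma(\alpha)$ for a component with $\sigma(\alpha)\neq\emptyset$. The same holds with $X$ and $Y$ interchanged.
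\end{lem}

\begin{proof}
The attack $Y\ha X,\alpha$ comes from the arrows or from a component, while $Y\nha X$ holds in all of them. The other claim is symmetric.
\end{proof}

The letter $w$ will denote an argument that is mapped to $\emptyset$ in all components and whose only incoming arrow is $w\to w$. In any p-stable pair we then have $w\in Y\setminus X$, so no target of an arrow from $w$ belongs to $X$.

\section{Weakly Local Argumentation}

In the terminology of \cite{Bo02}, $\Gamma$ \emph{negatively attacks} $\Delta$ if $\Gamma\ha\Gamma,\Delta$, and \emph{positively attacks} it if $\Gamma,\Delta\ha\Delta$. Our first condition requires locality only of those negative attacks that are not answered by a positive attack.

\begin{defn}
A theory is \emph{weakly local} if it satisfies
\begin{flushleft}
(\textbf{Weak Locality})\quad If $\Gamma\ha\Gamma,\Delta,\Phi$, then $\Gamma\ha\Gamma,\Delta$ or $\Gamma\ha\Gamma,\Phi$ or $\Gamma,\Delta,\Phi\ha\Gamma$.
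\end{flushleft}
\end{defn}

Normal theories are weakly local. So is any theory generated by attacks $\Gamma\ha\Delta$ with $\Delta\ne\emptyset$ and $|\Delta\setminus\Gamma|\le1$.

Put $[\Gamma]^-=\{\alpha\mid\Gamma\nha\Gamma,\alpha\}$. This operator reverses inclusions, and $\Gamma\subseteq[\Gamma]^-$ when $\Gamma$ is conflict-free. We call $\Gamma$ \emph{defended} if it is conflict-free and $[\Gamma]^-\nha\Gamma$. The following adapts the Fundamental Lemma of \cite{Dung95}.

\begin{lem}\label{defended}
In a weakly local theory:
\begin{enumerate}
\item $\emptyset$ is defended, and so is the union of any chain of defended sets.
\item If $\Gamma$ is defended, then $[\Gamma]^-$ is a maximal set not attacked by $\Gamma$.
\item If $\Gamma$ is defended and $[\Gamma]^-\nha\Gamma,\alpha$, then $\alpha\in[\Gamma]^-$ and $\Gamma\cup\{\alpha\}$ is defended.
\end{enumerate}
\end{lem}

\begin{proof}
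(1) The empty set is defended by affirmativity. The union $\Gamma$ of a nonempty chain is conflict-free by compactness. If $[\Gamma]^-\ha\Gamma$, then $[\Gamma]^-$ attacks some member $\Gamma'$ of the chain. This is impossible, since $[\Gamma]^-\subseteq[\Gamma']^-$.

(2) We show that $\Gamma\nha\Gamma,\Delta$ for finite $\Delta\subseteq[\Gamma]^-$, by induction on $|\Delta|$. For $\Delta=\emptyset$ this says that $\Gamma$ is conflict-free. When $\alpha\in[\Gamma]^-$ is added to $\Delta$, all three alternatives of Weak Locality fail for $\Phi=\{\alpha\}$, so its premise fails too. Hence $\Gamma\nha[\Gamma]^-$. Maximality holds because $\Gamma\ha\Gamma,\alpha$ for $\alpha\notin[\Gamma]^-$.

(3) Since $\Gamma\subseteq[\Gamma]^-$, we have $\Gamma\nha\Gamma,\alpha$, that is, $\alpha\in[\Gamma]^-$. Both $\Gamma\cup\{\alpha\}$ and $[\Gamma\cup\{\alpha\}]^-$ are now included in $[\Gamma]^-$, so neither attacks $\Gamma\cup\{\alpha\}$.
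\end{proof}

\begin{thm}\label{weak}
Every weakly local theory has a p-stable pair $(X,Y)$, and $X$ can be chosen to include any given defended set.
\end{thm}

\begin{proof}
By (1) and Zorn's lemma, the given set lies in a maximal defended set $X$. The pair $(X,[X]^-)$ is p-stable by (2) and (3).
\end{proof}

\section{Guarded Argumentation}

The second condition allows attacks that violate Weak Locality, provided, roughly, that the attacked set contains an argument incompatible with the attacker's position.

\begin{defn}
$\Gamma$ is \emph{safe in} $\Delta$ if $\Gamma\subseteq\Delta$ and $\Delta\nha\gamma$ for every $\gamma\in\Gamma$. A theory is \emph{guarded} if the following hold whenever $\Gamma$ is safe in $\Delta$:
\begin{itemize}
\item[(G1)] $\Gamma$ is conflict-free.
\item[(G2)] If $\Delta\ha\Gamma$, then $\Gamma\ha\Delta$.
\item[(G3)] If $\Gamma\ha\Delta$ and $\Delta=\Gamma\cup\Phi\cup\Psi$, then $\Gamma\ha\Gamma,\Phi$ or $\Gamma,\Phi\ha\Gamma,\Psi$.
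\item[(G4)] If $\Gamma\ha\Delta$, then $\Gamma\cup\{\alpha\}$ is not conflict-free for some $\alpha\in\Delta$.
\end{itemize}
\end{defn}

It suffices to require these conditions for finite sets. Indeed, by compactness a violation persists when all the sets are intersected with a suitable finite part of $\Delta$.

\begin{lem}\label{rules}
Guardedness is equivalent to a weakening of locality.
\end{lem}

\begin{proof}
Replace $\Gamma$ by a union of variables $\Gamma_1,\dots,\Gamma_m$, for each $m\geq0$. Replace $\Delta$ by $\Gamma$ in (G1), by $\Gamma\cup\Phi$ in (G2), by $\Gamma\cup\Phi\cup\Psi$ in (G3), and by $\Gamma\cup\Phi_1\cup\dots\cup\Phi_k$, for each $k\geq1$, in (G4). Read (G1) as a rule with premise $\Gamma\ha\Gamma$ and no alternatives, and take the alternatives of (G4) to be $\Gamma,\Phi_j\ha\Gamma,\Phi_j$. Finally, add the alternatives $\Delta\ha\Gamma_i$ to every rule.

If all the added alternatives fail, then $\Gamma$ is safe in $\Delta$, so guarded theories satisfy these rules. Conversely, taking the $\Gamma_i$ and $\Phi_j$ to be singletons gives back the four conditions.

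In a normal theory, a set is attacked only if one of its members is. Hence $\Delta\nha\Gamma$ for safe $\Gamma$, which gives (G1) and (G2). Also, $\Gamma\ha\Delta$ implies $\Gamma\ha\alpha$ for some $\alpha\in\Delta$, which gives (G3) and (G4).
\end{proof}

The existence proof has two stages. The first discards self-refuting arguments, an idea that goes back to \cite{KM91}. This may discard too much, and the second stage restores as many arguments as possible.

\begin{thm}\label{guarded}
Every guarded theory has a p-stable pair.
\end{thm}

\begin{proof}
Put
\[E(\Gamma)=\{\alpha\mid\Gamma\cup\{\alpha\}\text{ is conflict-free}\},\qquad
S(\Delta)=\{\alpha\in\Delta\mid\Delta\nha\alpha\}.\]

\emph{First stage.} Call $\Gamma$ \emph{sound} if it is safe in $E(\Gamma)$, and $\Gamma,\alpha\ha\alpha$ for every $\alpha\notin E(\Gamma)$. The empty set is sound. For a nonempty chain of sound sets, compactness gives $E(\bigcup\Gamma_i)=\bigcap E(\Gamma_i)$, and it follows that $\bigcup\Gamma_i$ is sound. Let $\Gamma_0$ be a maximal sound set, and $\Delta_0=E(\Gamma_0)$.

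We claim that $S(\Delta_0)=\Gamma_0$. One inclusion is safety. For the other, let $\gamma\in S(\Delta_0)$ and $\Gamma=\Gamma_0\cup\{\gamma\}$. Then $\Gamma$ is conflict-free and safe in $\Delta_0$, hence safe in $E(\Gamma)\subseteq\Delta_0$. Let $\alpha\notin E(\Gamma)$. If $\alpha\notin\Delta_0$, then already $\Gamma_0,\alpha\ha\alpha$. If $\alpha\in\Delta_0$ and $\Gamma,\alpha\nha\alpha$, then $\Gamma\cup\{\alpha\}$ is safe in itself, and so conflict-free by (G1), contrary to $\alpha\notin E(\Gamma)$. Thus $\Gamma$ is sound, and $\gamma\in\Gamma_0$ by maximality.

By the claim and (G4), $S(\Delta_0)\nha\Delta_0$.

\emph{Second stage.} If $\Delta\supseteq\Delta_0$, then $\Delta$ attacks every $\alpha\in\Delta\setminus\Delta_0$, by soundness of $\Gamma_0$. So $S(\Delta)\subseteq\Delta_0$, and consequently $S$ reverses inclusions among supersets of $\Delta_0$. By compactness, the supersets $\Delta$ of $\Delta_0$ with $S(\Delta)\nha\Delta$ are therefore closed under unions of nonempty chains. Let $Y$ be a maximal one, and $X=S(Y)$.

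We have $X\nha Y$, and hence $Y\nha X$ by (G2). If $\alpha\in Y\setminus X$, then $Y\ha\alpha$. Now let $\alpha\notin Y$, and put $X'=S(Y\cup\{\alpha\})\subseteq X$. By maximality of $Y$ we have $X'\ha Y,\alpha$, and so $X\ha Y,\alpha$. Moreover, $X'$ is safe in $Y\cup\{\alpha\}$ and $X'\nha Y$. Applying (G3) with $\Phi=Y$ and $\Psi=\{\alpha\}$, we obtain $Y\ha X',\alpha$, and so $Y\ha X,\alpha$. Thus $(X,Y)$ is p-stable.
\end{proof}

Neither of the two existence theorems includes the other.

\begin{exam}
Let $\C{W}$ be the theory on $\{a,b\}$ generated by $a,b\ha a,b$. It is weakly local, but it violates (G1).

For $k\ge2$, let $\C{C}_k$ have $k$ arguments, arrows in both directions between any two distinct arguments, and an attack of $\emptyset$ on the set of all arguments. With $\Gamma=\emptyset$, it violates both Weak Locality and (G4).

Let $\C{C}_k^\alpha$ be obtained from $\C{C}_k$ by adding one arrow $\alpha\to\alpha$. It is still not weakly local, but it is guarded. Indeed, a nonempty $\Gamma$ is safe in $\Delta$ only if $\Gamma=\Delta$ is a conflict-free singleton, and then there is nothing to check. For $\Gamma=\emptyset$, (G1) and (G2) hold by affirmativity. The empty set attacks only the set of all arguments, which contains $\alpha$, so (G4) holds. In (G3), either $\Phi$ or $\Psi$ contains all arguments, or else an arrow leads from $\Phi$ to $\Psi\setminus\Phi$.
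\end{exam}

\section{The Classification}

We now show that these are the only two possibilities. In a non-local theory, an unattacked argument need not belong to the first set of a p-stable pair; this happens already in $\C{W}$. The key observation is that any violation of Weak Locality can be used to force such arguments to be accepted.

\begin{lem}\label{force}
Let $\C{K}$ be a modular class containing a theory that is not weakly local. Let $\C{T}\in\C{K}$, and let $\gamma_1,\dots,\gamma_m$ be distinct unattacked arguments of $\C{T}$. Then $\C{K}$ contains a theory, with finitely many additional arguments, each of whose p-stable pairs restricts to a p-stable pair of $\C{T}$ having all the $\gamma_i$ in its first set.
\end{lem}

\begin{proof}
Fix a member of $\C{K}$ with finite sets $\Gamma,\Delta,\Phi$ such that
\[\Gamma\ha\Gamma,\Delta,\Phi,\qquad\Gamma\nha\Gamma,\Delta,\qquad
\Gamma\nha\Gamma,\Phi,\qquad\Gamma,\Delta,\Phi\nha\Gamma.\]
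Add $g,w,c_1,\dots,c_m$ to the set $\C{B}$ of arguments of $\C{T}$, and take the union of
\begin{itemize}
\item[(a)] $\C{T}$ itself;
\item[(b)] for all $i<j$, the instance of the fixed theory given by $g\mapsto\Gamma$, $c_i\mapsto\Delta$, $c_j\mapsto\Phi$;
\item[(c)] the arrows $w\to w$, $w\to c_i$, $\gamma_i\to c_i$, and $c_i\to\beta$ for $\beta\in\C{B}\setminus\{\gamma_i\}$.
\end{itemize}

Let $(X,Y)$ be p-stable in this union. Because of $w$, no $c_i$ is in $X$. Since $\Gamma,\Delta,\Phi\nha\Gamma$, it follows that $g\in X$. Since $\Gamma\ha\Gamma,\Delta,\Phi$, at most one $c_i$ is in $Y$.

Suppose that $c_i\in Y$. The arrows leaving $c_i$ and the arrow $\gamma_i\to c_i$ give $X\cap\C{B}=\emptyset$. But no arrow leads from $Y$ to $\gamma_i$, and $\gamma_i$ is unattacked in $\C{T}$. Hence $\gamma_i\in X$, a contradiction.

So no $c_i$ is in $Y$, and $X\ha Y,c_i$ for every $i$. This attack cannot come from (b), because $\Gamma\nha\Gamma,\Delta$ and $\Gamma\nha\Gamma,\Phi$. It therefore comes from an arrow, which means that $\gamma_i\in X$.

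Finally, no arrow of (c) leads from $Y$ into $\C{B}$. All the attacks witnessing maximality for arguments in $\C{B}$ thus come from (a), so $(X\cap\C{B},Y\cap\C{B})$ is p-stable in $\C{T}$.
\end{proof}

The first three conditions of guardedness can now be obtained from finite examples.

\begin{lem}\label{three}
Let $\C{K}$ be as in Lemma \ref{force}. If all finite members of $\C{K}$ have p-stable pairs, then all members of $\C{K}$ satisfy (G1)--(G3).
\end{lem}

\begin{proof}
Let $\Gamma$ be safe in a finite set $\Delta$, in some member of $\C{K}$. In each case we construct a finite theory in $\C{K}$ in which the arguments of $\Gamma$ are unattacked. By Lemma \ref{force}, it has a p-stable pair $(X,Y)$ with $\Gamma\subseteq X$.

(G1), (G2). Restrict the theory to $\Delta$, and add $w$ with arrows to itself and to all of $\Delta\setminus\Gamma$. Then $X=\Gamma$, so $\Gamma$ is conflict-free. If $\Gamma\nha\Delta$, then $Y=\Delta\cup\{w\}$ by maximality, and hence $\Delta\nha\Gamma$.

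(G3). Suppose that $\Delta=\Gamma\cup\Phi\cup\Psi$ and $\Gamma\ha\Delta$, while $\Gamma\nha\Gamma,\Phi$ and $\Gamma,\Phi\nha\Gamma,\Psi$. Take the arguments of $\Gamma$ and new arguments $a_0,a_1,a_2$, indexed modulo 3, with arrows $a_i\to a_i$. For each $i$, let the $i$th component fix the arguments of $\Gamma$ and map $a_i\mapsto\Phi$, $a_{i+1}\mapsto\Psi$.

The arrows give $X=\Gamma$. Since $\Gamma\ha\Delta$, the set $Y$ contains at most one new argument, so $Y\subseteq\Gamma\cup\{a_i\}$ for some $i$. No arrow leads from $Y$ to $a_{i+1}$. The attack $Y\ha X,a_{i+1}$ must therefore come from component $i$ or $i+1$. The first case gives $\Gamma,\Phi\ha\Gamma,\Psi$ and the second gives $\Gamma\ha\Gamma,\Phi$, both contrary to the assumption.
\end{proof}

Condition (G4) is harder to obtain. A violation such as $\C{C}_k$ says only that $k$ mutually attacking arguments cannot all belong to $Y$, and $k$ may be arbitrarily large. We use an infinite system of arrows that forces $Y$ to contain arbitrarily many such arguments. As in Yablo's paradox \cite{Yab93}, it depends on there being no last natural number.

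\begin{lem}\label{four}
Let $\C{K}$ be as in Lemma \ref{force}. If all countable members of $\C{K}$ have p-stable pairs, then all members of $\C{K}$ satisfy (G4).
\end{lem}

\begin{proof}
Suppose that finite sets $\Gamma,\Delta$ violate (G4). Write $\Delta\setminus\Gamma=\{\alpha_1,\dots,\alpha_k\}$; here $k\geq1$ by (G1). Take as arguments those of $\Gamma$ together with all intervals $[p,q]$ of natural numbers, where $p\le q$. Introduce the arrows
\[[p',q']\to[p,q]\qquad\text{whenever}\qquad q\le p'\ \text{ or }\ q'<p.\]
In particular, disjoint intervals are joined by arrows in both directions. For each sequence $I_1,\dots,I_k$ of pairwise disjoint intervals, add a component that fixes the arguments of $\Gamma$ and maps $I_j\mapsto\alpha_j$. The resulting theory is a countable member of $\C{K}$ in which the arguments of $\Gamma$ are unattacked. By Lemma \ref{force}, it has a p-stable pair $(X,Y)$ with $\Gamma\subseteq X$.

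Since $\Gamma\ha\Delta$, the set $Y$ does not contain $k$ pairwise disjoint intervals. The left endpoints of its intervals are therefore bounded. Let $n$ be the least natural number exceeding all of them ($n=0$ if there are none), and define $m$ in the same way for $X$. Then $m\le n$, and the interval $J=[m,n]$ is not in $X$.

Suppose that $[p',q']\in Y$ and $[p',q']\to J$. We have $p'<n$, so $q'<m$. Then $X$ contains an interval with left endpoint $m-1\ge q'$. This interval has an arrow to $[p',q']$, contrary to $X\nha Y$. So no arrow leads from $Y$ to $J$, and in particular every interval in $Y$ meets $J$.

The attack $Y\ha X,J$ must thus come from a component that maps $J$ to some $\alpha_j$. The other intervals of that component are disjoint from $J$, so they lie outside $Y$. Hence $\Gamma,\alpha_j\ha\Gamma,\alpha_j$, contrary to the assumption that (G4) is violated.
\end{proof}

Putting these facts together, we obtain our main result.

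\begin{thm}\label{main}
For a modular class $\C{K}$, and in particular for the class of affirmative theories satisfying a weakening of locality, the following are equivalent:
\begin{enumerate}
\item Every member of $\C{K}$ has a p-stable pair.
\item Every countable member of $\C{K}$ has a p-stable pair.
\item All members of $\C{K}$ are weakly local, or all members of $\C{K}$ are guarded.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (1) implies (2). Lemmas \ref{three} and \ref{four} show that (2) implies (3), and Theorems \ref{weak} and \ref{guarded} show that (3) implies (1).
\end{proof}

The weakly local theories and the guarded theories themselves form modular classes, by Lemmas \ref{modular} and \ref{rules}, and neither class contains the other. So there are exactly two maximal modular classes in which p-stable pairs always exist. Only the first has a finite description.

\begin{cor}
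No finite set of structural rules that hold in all guarded theories guarantees a p-stable pair in all affirmative theories. In particular, guardedness is not equivalent to a finite set of structural rules.
\end{cor}

\begin{proof}
Choose $k\ge2$ larger than the number of alternatives in each of the rules. We claim that $\C{C}_k$ satisfies them. Suppose that a rule fails for some values of its variables. If $\Gamma\nha\Delta$ in $\C{C}_k$ and $\alpha\in\Gamma\cap\Delta$, then $\Gamma=\Delta=\{\alpha\}$. Hence there is an argument $\alpha$ that does not occur on both sides of any alternative. The rule then fails in the guarded theory $\C{C}_k^\alpha$ as well, a contradiction.

Since $\C{C}_k$ is neither weakly local nor guarded, Theorem \ref{main} applies.
\end{proof}

\subsection{Finite Theories}

Infinite theories were needed only in Lemma \ref{four}, and in two cases they can be avoided. Call a theory \emph{2-local} if, whenever $\Gamma\ha\Delta$, the set $\Gamma$ attacks a subset of $\Delta$ with at most two elements.

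\begin{thm}\label{finite}
Let $\C{K}$ be a modular class whose finite members all have p-stable pairs.
\begin{enumerate}
\item If $\C{K}$ contains all weakly local theories, then it contains no others.
\item If all members of $\C{K}$ are 2-local, then all are weakly local or all are guarded.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The class contains $\C{W}$, which violates (G1), so Lemma \ref{three} applies.

(2) Suppose that some member is not weakly local. By Lemma \ref{three}, only (G4) can fail. By 2-locality, a violation can be chosen with $\Gamma$ finite and $|\Delta\setminus\Gamma|\le2$. The condition is trivial when $|\Delta\setminus\Gamma|\le1$, so let $\Delta\setminus\Gamma=\{\alpha,\beta\}$.

Take the arguments of $\Gamma$ and $a_0,\dots,a_3$, indexed modulo 4, with arrows $a_i\to a_{i+1}$ and $a_i\to a_{i+2}$. For $i=0,1$, add a component that fixes the arguments of $\Gamma$ and maps $a_i\mapsto\alpha$, $a_{i+2}\mapsto\beta$. Lemma \ref{force} gives a p-stable pair $(X,Y)$ with $\Gamma\subseteq X$. Since $\Gamma\cup\{\alpha\}$ and $\Gamma\cup\{\beta\}$ are conflict-free, we have $a_j\in X$ whenever $a_{j-1},a_{j-2}\notin Y$. In particular, $Y\ne\Gamma$.

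As $\Gamma\ha\Delta$, the set $Y$ never contains both $a_j$ and $a_{j+2}$. So $a_i\in Y\subseteq\Gamma\cup\{a_i,a_{i+1}\}$ for some $i$. It follows in turn that $a_i\in X$, $a_{i+1}\notin Y$ and $a_{i+3}\in X$, contrary to $X\subseteq Y$.
\end{proof}

\section{Least P-Stable Pairs}

For normal theories, the least p-stable pair corresponds to the well-founded model. Its existence also admits a complete classification, and here finite counterexamples suffice. Consider the following rules, all of which follow from Locality:
\begin{itemize}
\item[(L1)] If $\Gamma,\Delta\ha\Gamma,\Phi$, then $\Gamma\ha\Gamma,\Delta$ or $\Gamma,\Delta\ha\Gamma$ or $\Gamma,\Delta,\Phi\ha\Phi$.
\item[(L2)] If $\Gamma\ha\Gamma,\Delta,\Phi$, then $\Gamma\ha\Gamma,\Delta$ or $\Gamma,\Delta\ha\Gamma$ or $\Gamma,\Delta,\Phi\ha\Phi$.
\item[(L0)] The special case of (L1) with $\Delta\cup\Phi$ in place of $\Delta$.
\end{itemize}

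\begin{thm}
For a modular class $\C{K}$, the following are equivalent:
\begin{enumerate}
\item Every member of $\C{K}$ has a least p-stable pair.
\item Every finite member of $\C{K}$ has a least p-stable pair.
\item All members of $\C{K}$ are weakly local, and either all satisfy (L1), or all satisfy (L0) and (L2).
\end{enumerate}
\end{thm}

\begin{proof}
Assume (3). By Lemma \ref{defended} and Zorn's lemma, choose $\Gamma$ maximal among the defended sets that are included in $X$ for every p-stable pair $(X,Y)$. For any such pair, $Y\subseteq[\Gamma]^-$. Suppose that $[\Gamma]^-\nha\Gamma,\alpha$. Then $\Gamma\cup\{\alpha\}$ is defended and $\alpha\in[\Gamma]^-$, so $Y,\alpha\nha\alpha$. The three alternatives of (L1) and (L2) thus fail for the sets $X,Y,\{\alpha\}$. Now (L1) gives $\alpha\in X$ directly, while (L2) gives $\alpha\in Y$, after which (L0) gives $\alpha\in X$. Hence $\alpha\in\Gamma$ by maximality. So $(\Gamma,[\Gamma]^-)$ is p-stable, and it is the least such pair. This proves (1), and hence (2).

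Now assume (2). Suppose first that $\Gamma,\Delta,\Phi$ violate Weak Locality. Take the component $g\mapsto\Gamma$, $c\mapsto\Delta$, $d\mapsto\Phi$, with arrows from $w$ to $w,c,d$. As in Lemma \ref{force}, every p-stable pair has $X=\{g\}$ and at most one of $c,d$ in $Y$. Both $\{g,c,w\}$ and $\{g,d,w\}$ occur as $Y$, so there is no least pair. Thus all members of $\C{K}$ are weakly local.

Suppose next that $\Gamma,\Delta,\Phi$ violate (L0), and let $\Omega$ be their union. Then $\Omega\ha\Gamma,\Phi$, while $\Gamma\nha\Omega$, $\Omega\nha\Gamma$ and $\Omega\nha\Phi$. Take the two components
\[g\mapsto\Gamma,\ h\mapsto\Phi,\ s\mapsto\Omega\qquad\text{and}\qquad
h\mapsto\Gamma,\ g\mapsto\Phi,\ t\mapsto\Omega,\]
with arrows from $w$ to $w,s,t$. Since $g$ is unattacked, $\{g\}$ is defended. The set $[\{g\}]^-$ contains $s$ and $w$, so it attacks $\{g,h\}$ and each of $w,s,t$. By Lemma \ref{defended}, $(\{g\},[\{g\}]^-)$ is p-stable, and by symmetry so is $(\{h\},[\{h\}]^-)$. A least pair would have $X=\emptyset$, which is not maximal because $g$ is unattacked. Thus (L0) holds throughout $\C{K}$.

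Suppose finally that (L1) and (L2) each fail in some member of $\C{K}$. For each of the two violations take the component $g\mapsto\Gamma$, $s\mapsto\Delta$, $h\mapsto\Phi$, and add arrows from $w$ to $w,s$. The pair $(\{g\},\{g,s,w\})$ is p-stable: the two premises supply the two attacks needed to exclude $h$. But $h$ is unattacked, so by Theorem \ref{weak} it belongs to the first set of another p-stable pair. A least pair $(X,Y)$ would therefore have $h\in Y\setminus X$, and so $Y\ha X,h$. This contradicts (L0).
\end{proof}

\begin{exam}
The two cases of the theorem are again incomparable. Start with the arrows $h\to g$ and $s\to s$. Adding $g\ha g,s,h$ gives a weakly local theory that satisfies (L1) but not (L2). Adding $s\ha g,h$ instead gives a weakly local theory that satisfies (L0) and (L2) but not (L1). In both, the violation is $\Gamma=\{g\}$, $\Delta=\{s\}$, $\Phi=\{h\}$.
\end{exam}

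\section{Conclusions}

For affirmative theories, locality is stronger than the existence of p-stable pairs requires. It can be relaxed to weak locality or to guardedness, and any weakening of it by structural rules that still guarantees existence entails one of these two.

One case is left open. If existence is required only for finite theories, and attacks on more than two arguments are allowed, we do not know whether Theorem \ref{main} remains true. By Lemma \ref{three}, what is missing is a finite replacement for the interval construction of Lemma \ref{four}.

Our classification also does not cover rules that fail in normal theories. Exportation is one such rule, and it guarantees existence for a different reason: it makes every maximal conflict-free set $X$ yield a p-stable pair $(X,X)$. Classifying these rules would be a natural next step in the search for general principles of collective argumentation proposed in \cite{Bo02}.

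\end{document}
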